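# Less Structure Needs Enough Samples: A Sharp Batch-Size Threshold for Rank Control by Coding Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

The *SiMCoding* framework limits the rank of each class through the coding precision $\epsilon$ of Maximal Coding Rate Reduction (MCR²). Its rank bound concerns the full-batch objective, whereas its networks are trained on mini-batches. We determine when precision still controls effective rank. We study global maximisers of the expected objective with unconstrained unit-norm features, $K$ balanced classes, $n\ge5$ independent samples per class, and $d/\epsilon^2$ fixed as the feature dimension $d$ grows. There is an explicit critical batch size $n_c$. If $n\le n_c$, every class has rank at least a constant multiple of $d$. If $n>n_c$ and $d$ is large, its effective rank (participation ratio) is $\max\{1,nn_c/(n-n_c)\}$, up to factors depending only on $K$. Just above the threshold, each class occupies finitely many orthogonal lines, and we find the asymptotic number of lines. The main tool is a monotonicity inequality for log-determinants of random Gram matrices.

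## 1 Introduction

Representations that place each class in a low-dimensional subspace are easy to inspect, which matters wherever a model must be understood before it is trusted. MCR² [2, 3] learns such representations by comparing the lossy coding rate [4] of all features with the rates of the individual classes.

Zhou, Lanfranchi and Yang [1] observed that the coding precision limits the dimension of these subspaces. For $K$ balanced classes, their Theorem 1 bounds the rank of every class at the optimum by $d^\star=d/(\epsilon^2\sqrt K)$. This suggests choosing the complexity of a representation through $\epsilon$ alone.

The theorem evaluates the objective once, on the whole training set. Stochastic training follows the expectation of the objective over batches. Log-determinants are not sums over samples, so these are different problems. We ask how far the rank bound extends to the second one.

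Our contributions, for unconstrained unit-norm features, balanced classes and $n\ge5$ samples per class, are as follows:

- **A sharp threshold.** At fixed $d/\epsilon^2$, the effective rank stays bounded as $d\to\infty$ if and only if $n>n_c$. Above the threshold we determine its order (Theorem 1).
- **The maximisers near the threshold.** For $n_c$ slightly below $n$ and large $d$, the exact rank is finite. It can exceed $d^\star$ by an arbitrarily large factor (Theorem 2).
- **Complete failure on a finite training set.** Suppose $n<n_c$, the training set is large, and $d$ is at least its size. Then the only maximisers give every training sample its own orthogonal direction (Theorem 3).

## 2 Method

### 2.1 Preliminary

Let $K\ge2$ and $\beta=d/\epsilon^2$. A batch $Z=[Z_1,\dots,Z_K]$ with $n$ features per class has rate reduction

$$\Delta\mathcal R(Z)=\frac12\log\det\Big(I+\frac{\beta}{Kn}ZZ^\top\Big)-\frac1{2K}\sum_{i=1}^K\log\det\Big(I+\frac\beta nZ_iZ_i^\top\Big).$$

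A *representation* is a tuple $(\mu_1,\dots,\mu_K)$ of probability measures on the unit sphere of $\mathbb R^d$. Here $\mu_i$ is the law of the feature of a fresh sample from class $i$. We draw all columns independently, those of $Z_i$ from $\mu_i$, and maximise

$$\mathcal J(\mu_1,\dots,\mu_K)=\mathbb E\,\Delta\mathcal R(Z).\tag{1}$$

Maximisers exist by compactness. We hold $\beta$ fixed as $d$ grows, as does the rule $\epsilon^2\propto d$ of [1]. The full-batch bound $d^\star=\beta/\sqrt K$ is then constant.

Write $\Sigma_i=\mathbb E_{\mu_i}zz^\top$. The *effective rank* of class $i$ is the participation ratio

$$\rho_i=1/\operatorname{tr}\Sigma_i^2\le\operatorname{rank}\Sigma_i.$$

It also controls thresholded ranks: at most $\rho_i/\tau^2$ eigenvalues of $\Sigma_i$ exceed $\tau^2$ times the largest.

### 2.2 The Critical Batch Size and Its Geometrical Interpretation

Define

$$f(t)=\log(1+t/K)-\tfrac1K\log(1+t).$$

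The equation $f(2t)=2f(t)$ has a unique positive root $t_c$ (Lemma 2). The **critical batch size** per class is

$$n_c=\beta/t_c.$$

For example, $t_c\approx2.18$ when $K=2$ and $t_c\approx5.04$ when $K=10$. Always $n_c<d^\star$, and $n_c/d^\star\sim\sqrt{2/\log K}$ as $K\to\infty$.

Put $b=\beta/n$. Two orthogonal samples of one class contribute $2f(b)$ to $2\Delta\mathcal R$, and two identical samples contribute $f(2b)$. When a class is spread over many orthogonal lines, almost all coincidences within a batch are pairs. Such pairs are rewarded exactly when $n>n_c$.

The difficulty is to exclude every other geometry, and this cannot be done batch by batch. At $n=n_c$, three coplanar vectors at $120^\circ$ score strictly more than three orthogonal vectors. We must show that independent sampling cannot produce such favourable configurations often enough.

### 2.3 Limits of Rank Control

For $n>n_c$, put

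$$R=\max\Big\{1,\ \frac{n\,n_c}{n-n_c}\Big\}.$$

**Theorem 1.** *Let $K\ge2$, $n\ge5$, $\beta>0$ and $d\ge K$. Every maximiser of (1) satisfies the following for every class $i$.*

- ***No rank control:*** *If $n\le n_c$, then $\operatorname{rank}\Sigma_i\ge\rho_i\ge cd$, where $c=c(K,n,\beta)>0$.*
- ***Bounded effective rank:*** *If $n>n_c$ and $d\ge d_0(K,n,\beta)$, then $c_KR\le\rho_i\le C_KR$, where the positive constants depend only on $K$.*

Thus precision alone cannot bound the rank under mini-batch sampling. The default choice in [1] has $d^\star=3$, hence $n_c<3$, and falls under the second case. The obstruction appears when precision is used to request intermediate ranks.

Near the threshold we can describe the maximisers themselves.

**Theorem 2.** *Fix $K\ge2$ and $n\ge5$. There is $\eta>0$ such that, whenever $n-\eta<n_c<n$ and $d\ge d_0(K,n,\beta)$, every maximiser of (1) has the following properties.*

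- ***Discriminativeness:*** *Different classes have orthogonal supports.*
- ***Finite rank:*** *Each $\mu_i$ is supported on $d_i$ mutually orthogonal lines. All but at most one of these lines have the same mass.*
- ***Divergence:*** *As $n_c\uparrow n$,*
$$d_i=(1+o(1))\,\frac{n-2}{n}\cdot\frac{3f(t_c)-f(3t_c)}{3t_c\,\big(f'(t_c)-f'(2t_c)\big)}\cdot R.$$

In this limit $d^\star$ stays bounded, so $d_i/d^\star\to\infty$.

The failure below the threshold also occurs with a finite training set and sampling without replacement.

**Theorem 3.** *Let $K\ge2$ and $5\le n<n_c$. Suppose each class has $N\ge N_0(K,n,\beta)$ training samples with free unit-norm features, and $d\ge KN$. Form a batch from a uniformly random $n$-subset of each class. Then the expected rate reduction is maximal if and only if all $KN$ features are mutually orthogonal.*

Here every class has rank $N$, while the full-batch bound $d^\star$ does not depend on $N$.

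## 3 Comparison with Reported Experiments

We run no new experiments. Table 1 of [1] varies the precision on ImageNette, with $K=10$, $d=512$ and batch size 400, so $n=40$ on average. Below we place its reported thresholded ranks beside our quantities.

| $d^\star$ | $n_c$ | $R$ | Reported class rank | Reported total rank |
|---|---|---|---|---|
| 3 | 1.9 | 2.0 | 1.0 | 10 |
| 6 | 3.8 | 4.2 | 1.6 | 27 |
| 12 | 7.5 | 9.3 | 3.9 | 50 |
| 24 | 15.0 | 24.1 | 8.0 | 93 |
| 48 | 30.1 | 122 | 28.2 | 444 |
| 324 (MCR²) | 203 | $n<n_c$ | 53.7 | 510 |

From $d^\star=24$ to $d^\star=48$, the full-batch bound doubles. The reported total rank grows by a factor of 4.8, and $R$ grows by a factor of 5.0. This agreement is only suggestive, since those networks need not be global maximisers and their class counts vary between batches.

## 4 Conclusion

In the balanced unconstrained model with $n\ge5$, coding precision bounds the effective rank independently of $d$ exactly when $n>n_c$. The effective rank grows like $(n-n_c)^{-1}$ as the threshold is approached, so precision and batch size should be chosen together.

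Our results concern global maximisers, and do not address training dynamics or test error. For $n>n_c$, we bound the exact rank from above only near the threshold and when $n_c\le1$. Elsewhere the upper bound concerns effective rank.

# Appendix

Appendix A reviews related work. Appendix B contains all proofs.

## A Related Work

### A.1 Maximal Coding Rate Reduction

Yu et al. [2] and Chan et al. [3] characterise the full-batch optima under prescribed rank constraints. The bound of [1] removes these constraints, although its proof still needs enough dimensions to make the classes orthogonal. Wang et al. describe the landscape of a regularised objective [5] and prove local error bounds [6]. Zhou et al. [7] study a population objective, in which the expectation is inside the determinant. None of these analyses covers (1), and we know of no earlier batch-size threshold for MCR².

From [1, 2] we take the reduction to one class and the function $f$. We also use their argument that at most one optimal eigenvalue lies in a region of strict convexity.

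### A.2 Mini-Batch Objectives and Energies on the Sphere

For contrastive losses, averaging over all batches preserves the simplex optimum when the dimension is large enough [8]. Restricted batch schedules can change the optimum [8, 9, 10]. Our effect occurs even when all batches are averaged.

For one class, (1) is an $n$-point energy on the sphere. Orthonormal bases also optimise certain three-point energies [11]. Averaging over one deleted sample, as we do below, is familiar from Han's inequalities [12].

## B Proofs

**Notations.** Put $p=1/K$, $b=\beta/n$ and $\Delta(t)=f(2t)-2f(t)$. Then $n>n_c$ means $b<t_c$, and in that case $nn_c/(n-n_c)=\beta/(t_c-b)$.

Let $\mu$ be a distribution of unit vectors in any finite dimension, and let $z_1,z_2,\dots$ be independent samples from it. Write $G_k$ for the Gram matrix of the first $k$ samples and $S_k=\sum_{j\le k}z_jz_j^\top$. All Gram matrices have unit diagonal. Let $w_1\ge w_2\ge\cdots$ be the eigenvalues of $\Sigma=\mathbb Ezz^\top$. Define

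$$\Gamma(X)=\operatorname{tr}f(bX),\qquad F(\mu)=\mathbb E\Gamma(G_n)=\mathbb E\Gamma(S_n),\qquad D(\mu)=F(\mu)-nf(b),$$

$$a=\sum_jw_j\min\{1,nw_j\}\ \ge\ \operatorname{tr}\Sigma^2.$$

Positive constants $c,C$ may change between lines. The symbol $\asymp$ denotes equality up to such constants.

### B.1 Preliminaries

**Lemma 1** (Reduction to one class [2]). *Every batch satisfies $2\Delta\mathcal R(Z)\le\sum_i\Gamma(Z_i^\top Z_i)$. Equality holds if and only if $Z_i^\top Z_j=0$ for all $i\ne j$.*

This is Fischer's determinant inequality for $I+pbZ^\top Z$. Let $F_r^*$ be the maximum of $F$ in dimension $r$. Placing the classes in orthogonal subspaces shows that every maximiser of (1) satisfies

$$\sum_iF(\mu_i)\ \ge\ 2\mathcal J\ \ge\ KF^*_{\lfloor d/K\rfloor}.\tag{2}$$

**Lemma 2.** *The function $\Delta$ has one positive root $t_c$. It is simple, and $\Delta$ changes from positive to negative there. The ratio $f(t)/t$ strictly increases up to a point of $(t_c,2t_c)$ and then strictly decreases. In particular, $f(3t_c)<3f(t_c)$. Finally, $t_c>\sqrt K$, and $t_c\sim\sqrt{K\log K/2}$ as $K\to\infty$.*

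*Proof.* We have

$$f'(t)=\frac{p(1-p)}{1+p+pt+1/t}>0.$$

Hence $\Delta'(t)$ has the sign of $K-2t^2$. Also $\Delta(0)=0$ and $\Delta(t)\to-\infty$, which gives the claims about the root.

The function $tf'-f$ starts at zero, tends to $-\infty$, and has derivative $tf''$, which changes sign once. So $f(t)/t$ is strictly unimodal. Its values at $t_c$ and $2t_c$ agree.

For $0<u<\sqrt K$ we have $\sqrt K<2\sqrt K-u<K/u$. Thus $f'(2\sqrt K-u)>f'(K/u)=f'(u)$, and integration gives $\Delta(\sqrt K)>0$. For fixed $x>0$, expansion gives $K\Delta(\sqrt{xK\log K})=(\frac12-x+o(1))\log K$. ∎

### B.2 Properties of Random Gram Matrices

For $0<\gamma<1$, define

$$T_\gamma(G)=-\log\det\big(I+\gamma(G-I)\big),\qquad\ell(\gamma)=-\log(1-\gamma^2).$$

Thus $\ell(\gamma)$ is the value of $T_\gamma$ on two identical vectors. The next theorem says that $\mathbb ET_\gamma$ never grows faster in $\gamma$, proportionally, than it does for such a pair.

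**Theorem 4.** *Let $n\ge5$ and $0<\alpha<\gamma<1$. For every $\mu$,*

$$\mathbb ET_\gamma(G_n)\asymp na,\qquad\frac{\mathbb ET_\alpha(G_n)}{\ell(\alpha)}-\frac{\mathbb ET_\gamma(G_n)}{\ell(\gamma)}\ge c\,na^2.$$

*The constants are independent of $n$, $\mu$ and the dimension. They are uniform on compact subsets of $\{0<\alpha<\gamma<1\}$.*

To apply it, take $\alpha=pb/(1+pb)$ and $\gamma=b/(1+b)$. Then $\Delta(b)=p\ell(\gamma)-\ell(\alpha)$, and every $n\times n$ Gram matrix satisfies

$$\Gamma(G)-nf(b)=pT_\gamma-T_\alpha=\Delta(b)\frac{T_\gamma}{\ell(\gamma)}-\ell(\alpha)\Big[\frac{T_\alpha}{\ell(\alpha)}-\frac{T_\gamma}{\ell(\gamma)}\Big].\tag{3}$$

### B.3 Proof of Main Results

We first replace the logarithms by one rational function. We then bound the effect of deleting a sample. For $0<s<1$ and $x\ge-1$, set

$$\psi_s(x)=\frac{x^3-x}{(1+sx)^2},\qquad H(G)=s^3\operatorname{tr}\psi_s(G-I).$$

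Since $\psi_s(x)+x+x^2=x^2(1+x)(1+2s+s^2x)/(1+sx)^2\ge0$ and $\operatorname{tr}(G-I)=0$,

$$H(G)\ge-\|G-I\|_F^2.\tag{4}$$

**Lemma 3.** *For $0<\alpha<\gamma<1$ there are $m>0$ and $s\in(0,5/6)$, continuous in $(\alpha,\gamma)$, such that every Gram matrix satisfies*

$$\frac{T_\alpha(G)}{\ell(\alpha)}-\frac{T_\gamma(G)}{\ell(\gamma)}\ge m\operatorname{tr}\psi_s(G-I).$$

*Proof.* Put $A=G-I$ and $u_t(x)=(1-t^2)x^2/(2(1+tx))$. Using $\operatorname{tr}A=0$, differentiation gives

$$T_\gamma=\int_0^\gamma\operatorname{tr}u_t(A)\,d\ell(t),\qquad\partial_tu_t(x)=-\tfrac12\big(x+\psi_t(x)\big).$$

Integration by parts shows that the left side of the lemma equals $\frac12\int_0^1\varpi(t)\operatorname{tr}\psi_t(A)\,dt$, where

$$\varpi(t)=\Big(1-\frac{\ell(t)}{\ell(\gamma)}\Big)_+-\Big(1-\frac{\ell(t)}{\ell(\alpha)}\Big)_+\ge0.$$

Put $m=\frac12\int\varpi$, and let $t$ have density $\varpi/(2m)$. The ratio $\varpi/\ell$ is nonincreasing, so

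$$\mathbb Et\le\frac{\int_0^1t\,\ell(t)\,dt}{\int_0^1\ell(t)\,dt}=\frac1{4(1-\log2)}<\frac56.$$

Let $\phi(x)=\mathbb E(1+tx)^{-2}$. Cauchy–Schwarz gives $3\phi'^2\le2\phi\phi''$, so $\phi^{-1/2}$ is concave on $[-1,\infty)$. Define $s$ by $\phi(1)^{-1/2}=1+s$. By Jensen's inequality, $0<s\le\mathbb Et$.

Since $\phi(0)=1$, concavity gives $\phi(x)\le(1+sx)^{-2}$ on $[0,1]$, and the reverse inequality on the rest of $[-1,\infty)$. The factor $x^3-x$ is nonpositive on $[0,1]$ and nonnegative on the rest. Therefore $\mathbb E\psi_t(x)\ge\psi_s(x)$. ∎

For a unit vector $z$ and $S\succeq0$, define

$$\theta(\lambda)=\frac{s\lambda}{1-s+s\lambda},\qquad Q_s(z,S)=s\,z^\top\theta(S)z\in[0,s).$$

As a function of $S$, this is monotone in the semidefinite order and Lipschitz in operator norm.

Let $G$ be the Gram matrix of $z,z_1,\dots,z_k$, let $G'$ omit $z$, and put $S=\sum_jz_jz_j^\top$. Write

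$$W=I+s(G-I)=\begin{pmatrix}1&g^\top\\g&W'\end{pmatrix}.$$

With $Z'=[z_1,\dots,z_k]$, we have $g=sZ'^\top z$ and $W'=(1-s)I+sZ'^\top Z'$. Hence $g^\top W'^{-1}g=Q_s(z,S)$, and

$$T_s(G)-T_s(G')=-\log\big(1-Q_s(z,S)\big).\tag{5}$$

**Lemma 4** (Deletion). *Let $0<s_0\le s\le5/6$ and $\kappa=2+(1+s)^2$. There is a function $\sigma(z,S)\ge0$ with the following properties.*

*(a) $H(G)-H(G')\le\kappa s^3[\psi_s(G-I)]_{11}-\sigma(z,S)$.*

*(b) For every $\eta\in(0,1)$ there is $\varepsilon=\varepsilon(\eta,s_0)>0$ such that $\sigma<\varepsilon Q_s$ implies both $|Q_s-s^2|\le\eta$ and $S\succeq(1-\eta)z'z'^\top$ for some $z'$ with $\|z'-z\|\le\eta$.*

*Proof.* Write $Q=Q_s(z,S)$. If $Q=0$, then $g=0$ and we take $\sigma=0$. Otherwise put

$$\zeta=1-s^2,\quad u=W'^{-1}g,\quad\omega=\frac{\|u\|^2}{Q},\quad v=\frac Q{1-Q},\quad\pi=\zeta(1+v),\quad V=v(1+\omega).$$

*Step 1: Reduction to two scalars.* Partial fractions and block inversion give

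$$s^3\psi_s(G-I)=W-3I+(2+\zeta)W^{-1}-\zeta W^{-2},$$

$$W^{-1}=\big(0\oplus W'^{-1}\big)+(1+v)\binom1{-u}\binom1{-u}^{\!\top}.$$

By Cauchy–Schwarz, $u^\top W'^{-1}u\ge\|u\|^4/(u^\top W'u)=Q\omega^2$. Consequently,

$$\operatorname{tr}W^{-1}-\operatorname{tr}W'^{-1}=1+V,\qquad\operatorname{tr}W^{-2}-\operatorname{tr}W'^{-2}\ge(1+V)^2+2v\omega^2.$$

Also $[W^{-1}]_{11}=1+v$ and $[W^{-2}]_{11}=(1+v)(1+V)$. Substitution yields

$$H(G)-H(G')\le(2-\zeta)V-\zeta V^2-2\zeta v\omega^2,\qquad s^3[\psi_s(G-I)]_{11}=v\big[2-\pi(1+\omega)\big].$$

Thus $\kappa s^3[\psi_s(G-I)]_{11}-H(G)+H(G')\ge vL$, where

$$L(\omega,\pi)=(\kappa-1-\omega)\big[2-\pi(1+\omega)\big]+\zeta\omega(\omega-1).$$

*Step 2: The feasible region.* Let $\lambda$ follow the spectral measure of $S$ at $z$, and write $\theta=\theta(\lambda)$. Then

$$Q=s\,\mathbb E\theta,\qquad(1-s)\omega=1-\mathbb E\theta^2/\mathbb E\theta.\tag{6}$$

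So $\omega$ and $\pi$ depend only on $(z,S)$. Since $\mathbb E\theta^2\ge(\mathbb E\theta)^2$, we get $1-Q\ge(1-s)(1+s\omega)$. Therefore

$$0\le\omega\le\frac1{1-s}\le6,\qquad\zeta\le\pi\le\pi_+:=\frac{1+s}{1+s\omega}.$$

*Step 3: The sign of $L$.* Direct expansion gives

$$L=\frac{(1-s)(1-\omega)^2}{1+s\omega}\big[1+(1+s)(1+s+s\omega)\big]+(\kappa-1-\omega)(1+\omega)(\pi_+-\pi).$$

If $\omega\le\kappa-1$, then $L\ge0$, with equality only at $\omega=\pi=1$.

If $\omega>\kappa-1$, then $1/(1-s)>1+(1+s)^2$. This means $s^2+s^3>1$, so $s>3/4$ and $4<\kappa-1<\omega\le6$. The definition of $L$ now gives

$$L\ge-2(\omega-4)+\tfrac{11}{36}\,\omega(\omega-1)>0.$$

Since $v\ge Q$, part (a) holds with $\sigma=QL$.

*Step 4: Near equality.* The feasible triples $(s,\omega,\pi)$ form a compact set. Hence $L\to0$ forces $(\omega,\pi)\to(1,1)$, uniformly in $s$. Then $Q-s^2\to0$, and (6) gives $\mathbb E(\theta-s)^2\to0$. Thus $\lambda\to1$ in probability. Part (b) follows by taking $z'$ to be the projection of $z$ onto the eigenspaces of $S$ with eigenvalues in $[1-\eta,1+\eta]$. ∎

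***Proof of Theorem 4.*** For any $s\in(0,1)$, put $q_k=\mathbb EQ_s(z,S_k)$, with $z\sim\mu$ independent of $S_k$.

*Step 1: The size of $q_k$.* We have $\mathbb ES_k=k\Sigma$ and $\mathbb ES_k^2=k\Sigma+k(k-1)\Sigma^2$. The averaged spectral measure of $S_k$ at the $j$-th eigenvector of $\Sigma$ therefore has mean $kw_j$ and second moment at most $kw_j+k^2w_j^2$. Under this measure,

$$\frac{kw_j}{2+kw_j}\le\frac{(\mathbb E\lambda)^2}{\mathbb E\lambda(1+\lambda)}\le\mathbb E\frac\lambda{1+\lambda}\le\min\{1,kw_j\}.$$

Hence $q_k\asymp\sum_jw_j\min\{1,kw_j\}$. Summing (5) with $s=\gamma$ gives $\mathbb ET_\gamma(G_n)\asymp na$.

*Step 2: A recursion in the batch size.* Now take $s$ from Lemma 3. Put $H_k=\mathbb EH(G_k)$ and $\sigma_k=\mathbb E\sigma(z,S_k)$. By exchangeability, Lemma 4(a) gives

$$H_k\ge\Big(1-\frac\kappa{k+1}\Big)H_{k+1}+\sigma_k.\tag{7}$$

We have $3<\kappa<5.4$, so the coefficient is positive for $k\ge5$. Let $\Pi_k=\prod_{l=n+1}^k(1-\kappa/l)$. For fixed $n$, we have $\Pi_k=O(k^{-3})$, while $H_k\ge-k^2$ by (4). Iterating (7) to infinity therefore gives

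$$H_n\ge\sum_{k\ge n}\Pi_k\sigma_k\ge c\sum_{k=n}^{4n}\sigma_k.\tag{8}$$

The last constant is absolute, because $\Pi_{4n}$ is bounded below for $n\ge5$.

*Step 3: Near equality cannot persist under doubling.* Fix a small $\eta$, take $\varepsilon$ from Lemma 4(b), and call $S$ *tight at $z$* if $\sigma(z,S)<\varepsilon Q_s(z,S)$.

If $S$ and $\tilde S$ are both tight at $z$, then $S+\tilde S$ dominates a positive semidefinite matrix within $O(\eta)$ of $2zz^\top$. So

$$Q_s(z,S+\tilde S)\ge\frac{2s^2}{1+s}-O(\eta)>s^2+\eta$$

when $\eta$ is small enough in terms of $s_0$. Thus $S+\tilde S$ is not tight, and $\sigma(z,S+\tilde S)\ge\varepsilon s^2$.

Let $\tau_k$ be the probability that $S_k$ is tight at $z$. The two halves of $S_{2k}$ are independent given $z$, so Jensen's inequality gives $\sigma_{2k}\ge\varepsilon s^2\tau_k^2$. Also $q_k\le\tau_k+\sigma_k/\varepsilon$ and $q_k\le1$. Together these give

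$$\sigma_k+\sigma_{2k}\ge cq_k^2\ge c\,a^2\qquad(k\ge n).$$

Sum over $n\le k\le2n$ and use (8) to obtain $H_n\ge c\,na^2$. Lemma 3 completes the proof. ∎

The quantity $a$ does not distinguish between eigenvalues above $1/n$. The next lemma controls the largest one. Put $F^*=\sup_rF_r^*$, which is finite because $f(t)/t$ is bounded.

**Lemma 5.** *Let $b\le t_c$ and $\beta\ge1$. Then $F^*\ge c\beta$. If $F(\mu)\ge F^*-1$, then $w_1\le C/\beta$. The constants depend only on $K$.*

*Proof.* For $0<w\le1$, define

$$g(w)=\sup_{r\ge1}\ r\,\mathbb Ef\big(b\operatorname{Bin}(n,w/r)\big).$$

This is the best value obtained by spreading mass $w$ equally over new orthogonal lines. Letting $r\to\infty$ gives $g(w)\ge nwf(b)$.

If $\beta w\ge1$, take $r=\lceil\beta w\rceil$. The argument of $f$ then has mean in $[\frac12,1]$ and second moment at most $1+t_c$. By the Paley–Zygmund inequality, it exceeds $\frac14$ with probability at least $c$. So $g(w)\ge c\beta w$, and in particular $F^*\ge g(1)\ge c\beta$.

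Now let $w=w_1$, with unit eigenvector $e$, and assume $\beta w\ge1$. Write $z_j=\xi_je+\sqrt{1-\xi_j^2}\,y_j$ with unit $y_j\perp e$, and put $S'=\sum_{j\le n}(1-\xi_j^2)y_jy_j^\top$. Apply Fischer's inequality to the first determinant in $\Gamma$ and eigenvalue interlacing to the second. With Jensen's inequality, this gives

$$F(\mu)\le\mathbb E\Gamma(S')+\log(1+p\beta w).$$

For $B\succeq0$, a unit vector $y$ and $t\in[0,1]$, the determinant lemma gives

$$J(t):=\Gamma(B+tyy^\top)-\Gamma(B)=\log(1+tm_1)-p\log(1+tm_2),$$

where $m_1=y^\top(B+I/(pb))^{-1}y$ and $m_2=y^\top(B+I/b)^{-1}y$. Since $m_1\le\min\{m_2,pb\}$, the function $J(t)-(1-p)\log(1+tpb)$ is convex. Bounding the logarithm by its tangent at $t=1$, we obtain

$$J(t)-tJ(1)\le(1-t)(1-p)\Big[\log(1+pb)-\frac{pb}{1+pb}\Big]=(1-t)\int_0^b\frac{p(1+u)}{1+pu}f'(u)\,du.$$

The right side is at most $(1-t)\vartheta f(b)$, where $\vartheta=p(1+t_c)/(1+pt_c)<1$.

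Replace the weights $1-\xi_j^2$ in $S'$, one at a time, by independent Bernoulli variables with those means. This lowers the expectation of $\Gamma$ by at most $\vartheta nwf(b)\le\vartheta g(w)$. Send each discarded sample to a uniformly random one of $r$ new orthonormal vectors. The resulting samples are again independent and identically distributed unit vectors. Taking the supremum over $r$ gives

$$F^*\ge F(\mu)-\log(1+p\beta w)+(1-\vartheta)g(w).$$

Hence $c\beta w\le1+\log(1+p\beta w)$, which bounds $\beta w$. ∎

***Proof of Theorem 1.*** Write $\Delta=\Delta(b)$. Theorem 4 and (3) give, uniformly for $b$ in compact subsets of $(0,\infty)$,

$$D(\mu)\le\begin{cases}C\Delta\,na-c\,na^2,&\Delta\ge0,\\-c|\Delta|\,na-c\,na^2,&\Delta\le0.\end{cases}\tag{9}$$

Let $\nu_r$ be uniform on $r$ orthonormal vectors. For integers $j\ge0$ we have $f(jb)-jf(b)\ge\Delta\binom j2-C\binom j3$, with equality for $j\le2$. Each vector appears $\operatorname{Bin}(n,1/r)$ times in a batch, so

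$$D(\nu_r)\ge\Delta\binom n2r^{-1}-C\binom n3r^{-2}.\tag{10}$$

*Case 1: $n\le n_c$.* Here constants may depend on $K,n,\beta$. Take $r=\lfloor d/K\rfloor$. Since $\Delta\le0$, every class has $D(\mu_i)\le0$. Then (2) gives $D(\mu_i)\ge KD(\nu_r)$. By (9) and (10), each class satisfies

$$|\Delta|a+a^2\le C\big(|\Delta|/r+1/r^2\big).$$

Hence $\operatorname{tr}\Sigma_i^2\le a\le C/r$, as required.

*Case 2: $n_c\le1$.* Now $\beta\le t_c$, so $f(t)/t$ is strictly increasing on $(0,\beta]$. Since $\operatorname{tr}(bG_n)=\beta$, we have $\Gamma(G_n)\le f(\beta)$, with equality only at rank one. By (2), each class has rank one. Also $1\le R\le5/4$.

*Case 3: $1<n_c<n$.* Here constants depend only on $K$, and $R=\beta/(t_c-b)$. By (10), $D^*:=F^*-nf(b)>0$. By (2), for large $d$ every class satisfies

$$F(\mu_i)\ge F^*-\min\{1,D^*/2\}.$$

Lemma 5 then gives $w_1\le C/\beta$ and $F(\mu_i)\ge c_0\beta$, for some $c_0=c_0(K)>0$. Put $b_0=\min\{c_0,t_c\}/2$.

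If $b\le b_0$, the bound $f(t)\le t^2$ gives

$$c_0\beta\le b^2\,\mathbb E\operatorname{tr}G_n^2\le b\beta+\beta^2\operatorname{tr}\Sigma_i^2.$$

Together with $\operatorname{tr}\Sigma_i^2\le w_1$, this shows that $\rho_i\asymp\beta\asymp R$.

If $b_0<b<t_c$, then $\Delta\asymp t_c-b$. Taking $r=\lceil C_1n/\Delta\rceil$ in (10), with $C_1$ large, gives $D^*\ge c\,n\Delta^2$. Since $D(\mu_i)\ge D^*/2$, (9) implies

$$c\Delta^2+c\,a^2\le C\Delta a.$$

Thus $a\asymp\Delta$. Finally, $nw_1\le C/b_0$ gives $a\asymp n\operatorname{tr}\Sigma_i^2$. Hence $\rho_i\asymp n/\Delta\asymp R$. ∎

For Theorem 2, fix $K$ and $n$, and let $b\in[t_c/2,t_c]$. Let $\Delta_k$ be the $k$-th forward difference of $j\mapsto f(jb)$ at zero, so that $\Delta_2=\Delta$. For a $k\times k$ Gram matrix with $k\ge2$, define

$$\Theta_k(G)=\sum_{U\subseteq[k]}(-1)^{k-|U|}\Gamma(G_U)-\Delta_k\,G_{12}G_{23}\cdots G_{k1},$$

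where $G_U$ is the principal submatrix on $U$. The cyclic product has expectation $\operatorname{tr}\Sigma^k$. Inclusion–exclusion therefore gives

$$D(\mu)=\sum_jP(w_j)+\sum_{k=2}^n\binom nk\mathbb E\Theta_k(G_k),\qquad P(w)=\sum_{k=2}^n\binom nk\Delta_kw^k.\tag{11}$$

Put $\delta_{ij}=G_{ij}^2(1-G_{ij}^2)$. It vanishes exactly when the two vectors are parallel or orthogonal.

**Lemma 6.** *For $b$ sufficiently close to $t_c$ and $w_1$ sufficiently small, both in terms of $K$ and $n$,*

$$D(\mu)\le\sum_jP(w_j)-c\,\mathbb E\delta_{12}.$$

*If $\mathbb E\delta_{12}=0$, then $D(\mu)=\sum_jP(w_j)$.*

*Proof.* Each $\Theta_k$ is smooth on the compact convex set of Gram matrices, with derivative bounds uniform in $b$. It is unchanged when a vector changes sign. It vanishes if all vectors are parallel, or if they split into two nonempty mutually orthogonal groups. This and (11) prove the last assertion.

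*Step 1: Pairs.* With $\alpha,\gamma$ as in (3), put $c_j=(p\gamma^{2j}-\alpha^{2j})/j$ and $u=G_{12}^2$. Then $\sum_{j\ge1}c_j=\Delta$, and

$$\Theta_2=\sum_{j\ge1}c_j(u^j-u)=-u(1-u)\sum_{i\ge0}u^i\sum_{j\ge i+2}c_j.$$

At $b=t_c$, the $c_j$ sum to zero and change sign once, from negative to positive. So every inner sum is positive. The series converges uniformly, and continuity gives $\Theta_2\le-c\,\delta_{12}$ for $b$ near $t_c$.

*Step 2: A bound for each split.* Let $k\ge3$. The Hessian of $\Theta_k$ in the off-diagonal entries vanishes at $I$. Indeed, mixed derivatives vanish by sign symmetry. Pure derivatives vanish because changing one entry leaves some vector orthogonal to all others. Thus the Hessian at $G$ is $O(M)$, where $M=\max_{i\ne j}|G_{ij}|$.

Take a nonempty proper subset $U\subset[k]$, and multiply the entries between $U$ and its complement by $x\in[-1,1]$. This gives Gram matrices, on which $\Theta_k$ is even in $x$ and zero at $x=0$. Taylor's theorem yields

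$$|\Theta_k(G)|\le CM\sum_{i\in U,\ j\notin U}G_{ij}^2.\tag{12}$$

It follows that

$$|\Theta_k(G)|\le C\sum_{i<j}\delta_{ij}.\tag{13}$$

To see this, we may assume that the sum is small. Then every $|G_{ij}|$ is below $0.1$ or above $0.9$, and the second condition is an equivalence relation. If it has several classes, apply (12) to one of them. Otherwise change signs to make all entries positive, and use Lipschitz continuity at the all-ones matrix.

*Step 3: Gaining a small factor.* Put $r_l=(\sum_{j\ne l}G_{lj}^2)^{1/2}$. We claim that

$$|\Theta_k(G)|\le C\sum_{i<j}\ \sum_{l\notin\{i,j\}}\delta_{ij}\,r_l.\tag{14}$$

Choose a pair attaining $M$. Let $t\le M$ be the largest value of $|G_{ij}|$ among the other pairs.

If $t\ge\frac12$, at least three indices have $r_l\ge\frac12$. Every pair misses one of them, so (13) gives (14).

If $t<\frac12$, apply (12) to a single index outside the chosen pair. This gives $|\Theta_k|\le CMt^2$. A pair attaining $t$ misses some index $l$ of the chosen pair, and $r_l\ge M$. The corresponding term of (14) is at least $\frac34t^2M$. This proves the claim.

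Conditionally on all samples except $z_l$, we have $\mathbb Er_l\le\sqrt{kw_1}$. Hence (14) gives $\mathbb E|\Theta_k|\le C\sqrt{w_1}\,\mathbb E\delta_{12}$. For small $w_1$, the pair term in (11) dominates all the others. ∎

***Proof of Theorem 2.*** Let $b\uparrow t_c$. Write $P(w)=A_2w^2-A_3w^3+O(w^4)$, where

$$A_2=\binom n2\Delta\downarrow0,\qquad A_3\to\binom n3\big(3f(t_c)-f(3t_c)\big)>0.$$

Fix $\bar w>0$ small enough for Lemma 6. Also require $P'''<0$ and $P'(w)\le2A_2w-A_3w^2$ on $[0,\bar w]$, for all $b$ near $t_c$. Then $P$ is strictly convex on $(0,w_0)$ and strictly concave on $(w_0,\bar w)$, for some $w_0>0$.

By (9), any $\mu$ with $D(\mu)\ge0$ satisfies $w_1^2\le a\le C\Delta$. Hence $w_1\le\bar w$ when $b$ is near $t_c$.

Now maximise $\sum_jP(w_j)$ over nonincreasing sequences in $[0,\bar w]$ with sum at most one. This set is compact in the product topology. The objective is continuous because $|P(w)|\le Cw^2$ and $w_j\le1/j$. Equal weights near $A_2/(2A_3)$ show that the maximum is at least $(1+o(1))A_2^2/(4A_3)$.

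At a maximiser, no positive entry has $P'(w_j)<0$. So all entries are $O(A_2)$. Transferring mass between two positive entries shows that they have the same derivative, and that at most one lies in $(0,w_0)$. All remaining positive entries therefore equal some $w\ge w_0$, and there are at most $1/w$ of them.

The exceptional entry contributes $O(A_2^3)$, so the value is at most

$$A_2w-A_3w^2+O(A_2^3).$$

Comparison with the lower bound forces $w\sim A_2/(2A_3)$. Then $P'(w)>0$, so the total mass is one. The number of positive entries is therefore

$$(1+o(1))\frac{2A_3}{A_2}=(1+o(1))\frac{2(n-2)\big(3f(t_c)-f(3t_c)\big)}{3\Delta}.$$

Since $\Delta\sim2\big(f'(t_c)-f'(2t_c)\big)nt_c/R$, this is the asserted expression.

Placing these weights on orthonormal vectors attains the upper bound in Lemma 6. Thus $F^*$ is attained in finite dimension. Every distribution attaining it has an optimal sequence as its spectrum and satisfies $\mathbb E\delta_{12}=0$. Its support therefore lies on orthogonal lines, whose masses are its eigenvalues.

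For large $d$, both inequalities in (2) are equalities and every class attains $F^*$. The equality case of Lemma 1 gives orthogonality between classes. ∎

***Proof of Theorem 3.*** Consider one class, with $N\times N$ Gram matrix $I+A$. Let $G_k$ now be the Gram matrix of a uniformly random $k$-subset. Take $s$ from Lemma 3.

Deleting a random element of a uniform $(k+1)$-subset gives a uniform $k$-subset. Hence Lemma 4(a) again yields $H_k\ge(1-\kappa/(k+1))H_{k+1}$. Iterating up to $N$ and using (4),

$$H_n\ge-CN^{-3}\|A\|_F^2.$$

On the other hand, $\gamma x-\log(1+\gamma x)\ge cx^2$ on $[-1,n-1]$. Therefore

$$\mathbb ET_\gamma(G_n)\ge c\,\mathbb E\|G_n-I\|_F^2\ge cN^{-2}\|A\|_F^2.$$

Since $n<n_c$, we have $\Delta(b)<0$. Equation (3) and Lemma 3 now give

$$\mathbb E\Gamma(G_n)-nf(b)\le\big(-cN^{-2}+CN^{-3}\big)\|A\|_F^2,$$

with constants depending only on $K,n,\beta$. For large $N$, the right side is negative unless $A=0$.

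By Lemma 1, the expected rate reduction is thus at most $Knf(b)/2$. Equality holds exactly when all training features are mutually orthogonal, which is feasible because $d\ge KN$. ∎
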